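\documentclass[12pt,a4paper,leqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Th]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Lower bounds for representations]{Lower bounds in the dimension for Lipschitz representations of convex Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

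\begin{abstract}
Under Lipschitz and boundedness hypotheses, Misztela and Plaskacz represent a convex Hamiltonian on $\R^N$ by a control system whose Lipschitz constant in the state is at most $40(N+1)$ times that of the Hamiltonian. We show that polynomial growth of this factor is unavoidable. For every $N\geq3$ we construct a Hamiltonian, depending on three state variables, for which the factor is at least $cN^{1/3}$ in every representation and for every value of the control. A second example depends on two state variables and loses a factor $cN^{1/4}$ even in the $W^{1,1}$ seminorm. The known constant of the Steiner point lowers the upper bound to $40\sqrt{N+1}$. The exact order remains open.
\end{abstract}

\maketitle

\section{Introduction}

\noindent A Hamilton-Jacobi equation $-W_t+H(t,x,-W_x)=0$ on $\R^N$, with $H$ convex in the last variable, can be studied by the methods of optimal control once the Hamiltonian is written as
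\begin{equation}\label{rep}
H(t,x,p)=\sup\nolimits_{u\in U(t)}\{\,\langle p,f(t,x,u)\rangle-l(t,x,u)\,\}.
\end{equation}
Such a triple $(U,f,l)$ is called a representation of $H$. Ishii \cite{Is} obtained representations with continuous $f$ and $l$. Representations that are Lipschitz continuous in $x$ were constructed by Rampazzo \cite{Ra}, by Frankowska and Sedrakyan \cite{FSe} and by Misztela \cite{Mi}. Misztela and Plaskacz \cite{MP} adapted the last construction to equations with infinite horizon and state constraints, in order to apply a uniqueness theorem of Basco and Frankowska \cite{BF}. They assume, among other things, that
\[
|H(t,x,p)-H(t,y,p)|\leq k(t)(1+|p|)\,|x-y|,
\]
and they obtain a representation such that
\begin{equation}\label{lip}
|f(t,x,u)-f(t,y,u)|+|l(t,x,u)-l(t,y,u)|\leq\kappa\,k(t)\,|x-y|
\end{equation}
with $\kappa=40(N+1)$. This is the only constant in their representation theorem that depends on the dimension. In the passage from a control system to its Hamiltonian there is no loss at all. We ask how far $\kappa$ can be reduced.

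The factor $N+1$ comes from the Steiner point. Its true Lipschitz constant in $\R^n$ is of order $\sqrt n$, and no rule that selects a point from every convex compact subset of $\R^n$ does better; see Vitale \cite{Vi} and Przes{\l}awski and Yost \cite{PY}. This is the closest earlier lower bound, but it does not answer our question. A representation has to deal only with the sets arising from one Hamiltonian. These are indexed by a Euclidean space, and the point chosen in one of them may depend on the whole family. The classical obstruction, which goes back to Lindenstrauss \cite{Li}, is that Lipschitz maps into $\R^n$ extend badly from subsets of general metric spaces. By Kirszbraun's theorem it is absent on Euclidean domains. Selections over general metric spaces were studied by Fefferman and Shvartsman \cite{FSh}, and the sharp dimension-free constants for extending convex-valued maps were found by Kovalev \cite{Ko}. We know of no published lower bound for $\kappa$ that grows with $N$.

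We prove that the best constant $\kappa_N$ in \eqref{lip}, under the hypotheses of \cite{MP}, satisfies
\[
c_*N^{1/3}\leq\kappa_N\leq40\sqrt{N+1}\qquad\text{for }N\geq3,
\]
where $c_*>0$ is an absolute constant, which we have not tried to optimize. The upper bound only combines known facts. The lower bound is our main result. It holds for arbitrary control sets and needs no regularity in $t$ or $u$. The Hamiltonian is autonomous, depends on three state variables, and satisfies the assumptions placed on $H$ in the uniqueness and stability theorems of \cite{MP}. We also show that Sobolev regularity of the dynamics cannot be had with a dimension-free constant either. For a Hamiltonian depending on two state variables, the mean of $|D_xf|$ is at least $c_*N^{1/4}$ in every representation. We do not determine the exact order of $\kappa_N$.

Both examples are built from oscillations at widely separated scales, placed in orthogonal coordinates, as in the embeddings of Nash \cite{Na} and Assouad \cite{As}. In the planar example each new oscillation has gradient almost orthogonal to the sum of the previous gradients. This device, familiar from vector balancing, keeps the Lipschitz constant of $H$ bounded. The frequencies are taken from a lattice, so that the oscillations cannot cancel under convex combinations near the lattice points. For this reason a bounded number of coordinates per scale is enough. The third state variable then lets us superpose many planar examples.

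Section \ref{s2} fixes the notation and contains two elementary lemmas. In Section \ref{s3} we state the results and reduce them to a theorem on selections. The planar example is constructed in Section \ref{s4}, and the three-dimensional one in Section \ref{s5}.

\section{Preliminaries}\label{s2}

\noindent Vectors carry the Euclidean norm and matrices the Frobenius norm, both written $|\cdot|$. We write $\B$ for the closed unit ball, $\mathbb S$ for the unit circle in $\R^2$, $I$ for $[0,1]$, and $\con$ for the convex hull. The Lipschitz constant of a map $g$ is $\Lip g\in[0,\infty]$.

Let $\K^n$ be the family of nonempty convex compact subsets of $\R^n$, with the Hausdorff distance $d_H$. The support functions of these sets are exactly the finite sublinear functions. For $F:\R^d\to\K^n$ put $h_F(x,p)=\max_{v\in F(x)}\langle v,p\rangle$. Then $F$ is $L$-Lipschitz if and only if $h_F(\cdot,p)$ is $L$-Lipschitz for every unit vector $p$. A \emph{selection} of $F$ is a map $g$ with $g(x)\in F(x)$ for all $x$. For Sobolev maps we require this almost everywhere.

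\begin{Lem}\label{env}
Let $\Phi$ be the maximum of finitely many Lipschitz functions $\Phi_\omega:\R^d\to\R$. Assume that, for almost every $x$, we have $|\nabla\Phi_\omega(x)|\leq L$ whenever $\Phi_\omega(x)=\Phi(x)$. Then $\Phi$ is $L$-Lipschitz.
\end{Lem}

\begin{proof}
The function $\Phi$ is Lipschitz, so $\Phi$ and all $\Phi_\omega$ are differentiable at almost every $x$. If $\Phi_\omega(x)=\Phi(x)$ at such a point, then $\Phi-\Phi_\omega$ has a minimum there and the two gradients coincide. Thus $|\nabla\Phi|\leq L$ almost everywhere.
\end{proof}

\begin{Lem}\label{lex}
Let $\Omega_1,\dots,\Omega_m$ be nonempty finite sets, let $0<\eps\leq1/2$, and let $\varphi_j:\Omega_1\times\dots\times\Omega_j\to[-M,M]$. If $(\omega_1,\dots,\omega_m)$ maximizes $\sum_j\eps^j\varphi_j(\omega_1,\dots,\omega_j)$, then for every $j$
\[
\varphi_j(\omega_1,\dots,\omega_j)\geq\max\nolimits_{\omega'\in\Omega_j}\varphi_j(\omega_1,\dots,\omega_{j-1},\omega')-4M\eps.
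\]
\end{Lem}

\begin{proof}
Replace $\omega_j$ by $\omega'$. The terms before the $j$-th do not change. The terms after it change in total by at most $2M\sum_{i>j}\eps^i\leq4M\eps^{j+1}$.
\end{proof}

When we apply Lemma \ref{lex}, a term that introduces no new variable corresponds to a one-point set $\Omega_j$.

\section{Lipschitz constants of representations}\label{s3}

\noindent Let $H^*(t,x,\cdot)$ be the Legendre-Fenchel conjugate of $H(t,x,\cdot)$, and let $A\subset\R^N$ be nonempty and closed. We recall the hypotheses called $\textnormal{(h)}''_H$ in \cite{MP}. They involve a function $\phi\in L^1([0,\infty))$ and nonnegative locally integrable functions $c,k,q$ of time. The integrals of $k$ and $q$ over short intervals are required to be uniformly small. They also involve a nonnegative function $\lambda(t,x)$, measurable in $t$. For all $t\geq0$ and $x,y,p,p'\in\R^N$:
\begin{enumerate}
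\item[\textbf{(H1)}] $H$ is measurable in $t$, continuous in $x$ and convex in $p$;
\item[\textbf{(H2)}] $H(t,x,0)\leq-\phi(t)$;
\item[\textbf{(H3)}] $\lambda(t,x)\leq c(t)(1+|x|)$, and $\lambda(t,x)\leq q(t)$ on the boundary of $A$;
\item[\textbf{(H4)}] $|\lambda(t,x)-\lambda(t,y)|\leq k(t)|x-y|$;
\item[\textbf{(H5)}] $|H(t,x,p)-H(t,y,p)|\leq k(t)(1+|p|)|x-y|$;
\item[\textbf{(H6)}] $|H(t,x,p)-H(t,x,p')|\leq\lambda(t,x)|p-p'|$;
\item[\textbf{(H7)}] $|H^*(t,x,\cdot)|\leq\lambda(t,x)$ on $\dom H^*(t,x,\cdot)$.
\end{enumerate}
By a representation we mean any triple satisfying \eqref{rep}, where the $U(t)$ are nonempty sets, $f$ takes values in $\R^N$, and $l$ takes values in $\R$. Let $\kappa_N$ be the infimum of the numbers $\kappa$ such that every $H$ satisfying $\textnormal{(h)}''_H$ has a representation with the property \eqref{lip}.

\begin{Th}\label{main}
There is an absolute constant $c_*>0$ with the following properties. In both statements $H$ is independent of $t$ and satisfies $\textnormal{(h)}''_H$, for any $A$, with $k\equiv1$, $\lambda\equiv2$ and $\phi\equiv0$.
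\begin{enumerate}
\item[\textnormal{\textbf{(i)}}] For every $N\geq3$ there is a Hamiltonian $H$, depending on the state only through $x_1,x_2,x_3$, such that every representation $(U,f,l)$ of $H$ satisfies
\[
\Lip f(t,\cdot,u)\geq c_*N^{1/3}\quad\text{for all }t\geq0,\ u\in U(t).
\]
\item[\textnormal{\textbf{(ii)}}] For every $N\geq2$ there is a Hamiltonian $H$, depending on the state only through $x_1,x_2$, such that every representation $(U,f,l)$ of $H$ satisfies
\[
\int_{I^N}|D_xf(t,x,u)|\,dx\geq c_*N^{1/4}
\]
for all $t\geq0$ and $u\in U(t)$ for which $f(t,\cdot,u)\in W^{1,1}(I^N)$.
\end{enumerate}
\end{Th}

We derive Theorem \ref{main} from the next result, whose proof occupies Sections \ref{s4} and \ref{s5}.

\begin{Th}\label{sel}
There is an absolute constant $c_1>0$ such that for every $n\geq1$ there exist $1$-Lipschitz maps $F:\R^3\to\K^n$ and $G:\R^2\to\K^n$, with values contained in $\B$, for which:
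\begin{enumerate}
\item[\textnormal{\textbf{(i)}}] every selection $g$ of $F$ satisfies $\Lip g\geq c_1n^{1/3}$;
\item[\textnormal{\textbf{(ii)}}] every selection $g\in W^{1,1}(I^2;\R^n)$ of $G$ satisfies $\int_{I^2}|Dg|\geq c_1n^{1/4}$.
\end{enumerate}
\end{Th}

\begin{proof}[Proof of Theorem \ref{main}]
Take $F$ from Theorem \ref{sel} with $n=N-1$, and define
\begin{equation}\label{ham}
H(t,x,p)=h_F\big((x_1,x_2,x_3),(p_1,\dots,p_{N-1})\big)+\max\{p_N,0\}.
\end{equation}
This is the support function of $\widehat F(x)=F(x_1,x_2,x_3)\times[0,1]$. The map $\widehat F$ is $1$-Lipschitz and its values lie in $2\B$. The conjugate $H^*(t,x,\cdot)$ equals $0$ on $\widehat F(x)$ and $+\infty$ elsewhere. Hence (H1)--(H7) hold with $k\equiv1$, $\lambda\equiv c\equiv q\equiv2$ and $\phi\equiv0$.

Let $(U,f,l)$ be a representation and let $u\in U(t)$. By \eqref{rep}, for all $p$ and all $s>0$,
\[
\langle sp,f(t,x,u)\rangle-l(t,x,u)\leq sH(t,x,p).
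\]
Dividing by $s$ and letting $s\to\infty$ gives $f(t,x,u)\in\widehat F(x)$. So, for fixed $x_4,\dots,x_N$, the first $N-1$ components of $f(t,\cdot,u)$ form a selection of $F$. This proves (i) with $c_*=c_1/2$. For (ii), put $G$ in place of $F$, apply Theorem \ref{sel}(ii) for almost every $(x_3,\dots,x_N)$, and integrate.
\end{proof}

\begin{Cor}
For every $N\geq3$ we have $c_*N^{1/3}\leq\kappa_N\leq40\sqrt{N+1}$.
\end{Cor}

\begin{proof}
The lower bound is Theorem \ref{main}(i). For the upper bound we use the representation constructed in \cite[Thm.~3.5]{MP}. It has $U\equiv\B\subset\R^{N+1}$ and
\[
(f,l)(t,x,u)=s\big(P(2\lambda(t,x)u,\ \epi H^*(t,x,\cdot))\big),
\]
where $s$ is the Steiner point and $P(y,C)=C\cap(y+2\dist(y,C)\B)$. For nonempty closed convex sets one has $d_H(P(y,C),P(y',C'))\leq5(d_H(C,C')+|y-y'|)$, see \cite[Lem.~9.4.2]{AF}. The epigraph is $2k(t)$-Lipschitz in $x$ by \cite[Cor.~3.4]{MP}. By (H4), the argument of $s$ is therefore $20k(t)$-Lipschitz in $x$.

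In $\R^n$ we have $s(C)=n\int h_C(p)\,p\,d\sigma(p)$, where $h_C$ is the support function and $\sigma$ is the normalized measure on the unit sphere. For every unit vector $e$, the Cauchy-Schwarz inequality gives
\[
\langle s(C)-s(C'),e\rangle\leq n\,d_H(C,C')\int|\langle p,e\rangle|\,d\sigma(p)\leq\sqrt n\,d_H(C,C').
\]
Taking $n=N+1$ we obtain \eqref{lip} with $\kappa=40\sqrt{N+1}$.
\end{proof}

\begin{Rem}
The other assumptions of \cite{MP} do not exclude the example. Let $A=\{x_N\leq0\}$, and recall that $\dom H^*(t,x,\cdot)=\widehat F(x)$. Every $v\in\widehat F(x)$ has $v_N\geq0$, and some $v\in\widehat F(x)$ has $v_N=0$. This is the viability and invariance condition $\textnormal{(VIC)}_H$. If $v\in\widehat F(x)$ and $v_N=0$, then $v+e_N\in\widehat F(x)$, which gives the outward pointing condition $\textnormal{(OPC)}_H$. Condition $\textnormal{(B)}_H$ holds because $H^*$ vanishes on its domain. Finally, $H$ is positively homogeneous in $p$, so it belongs to the class of \cite[Def.~5.7]{MP} with $\theta(t)=e^{-t}$ and $\psi_r(t)=2e^{-t}$.
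\end{Rem}

\begin{Rem}
The lower bound survives small perturbations. Let $H$ be given by \eqref{ham}. There is $\delta=\delta(N)>0$ such that Theorem \ref{main}(i) holds, with $c_*/2$ in place of $c_*$, for every representation of every Hamiltonian $\widetilde H\leq H+\delta(1+|p|)$. Indeed, the dynamics of such a representation take values in $\widehat F(x)+\delta\B$. If no $\delta$ worked, the Arzel\`a-Ascoli theorem would give a selection of $F$ contradicting Theorem \ref{sel}(i). In particular, mollifying \eqref{ham} in $x$ gives examples that are smooth in the state.
\end{Rem}

\begin{Rem}
At least two state variables are needed for any growth in $N$. Suppose that $H$ depends on the state only through $x_1$. Through each point of the graph of $x_1\mapsto\epi H^*(t,x_1,\cdot)$ there passes a $2k(t)$-Lipschitz selection, obtained by taking successive nearest points on finer and finer grids (compare \cite{He}). Using these selections as controls gives a representation with $\kappa=4$, although with no regularity in $t$ or $u$.
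\end{Rem}

\section{Two state variables}\label{s4}

\noindent Throughout this section $Q\geq2$ is an integer, and
\[
T=Q^4,\qquad\alpha=Q^{-2}=T^{-1/2},\qquad K=10^6,\qquad c_0=(1250K)^{-1}.
\]

\begin{Prop}\label{plane}
There is a $1$-Lipschitz map $G:\R^2\to\K^{6T}$, with values contained in $\B$, such that every selection $g\in W^{1,1}(I^2;\R^{6T})$ of $G$ satisfies $\int_{I^2}|Dg|\geq c_0Q$.
\end{Prop}

The proof rests on two lemmas about lattices. Let $\Gamma$ be the image of $\Z^2$ under a rotation. We call $\theta\in\mathbb S$ \emph{$\rho$-resonant} for $\Gamma$ if there is $\xi\in\Gamma$ with
\begin{equation}\label{res}
0<|\xi|\leq Q,\qquad|\langle\xi,\theta\rangle|\leq\rho\,|\xi|.
\end{equation}

\begin{Lem}\label{mink}
Fix $\theta\in\mathbb S$ and $\rho>0$, and let $R$ be a uniformly distributed rotation. The probability that $\theta$ is not $\rho$-resonant for $R\Z^2$ is at most $32\alpha/\rho$.
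\end{Lem}

\begin{proof}
The closed rectangle $\{|\langle\xi,\theta\rangle|\leq2/Q,\ |\langle\xi,\theta^\perp\rangle|\leq Q/2\}$ has area $4$ and lies in $Q\B$. By Minkowski's convex body theorem it contains a point $R\xi$ with $\xi\in\Z^2\setminus\{0\}$. If $\theta$ is not $\rho$-resonant, then $|\xi|<2/(Q\rho)$.

For a fixed $\xi\neq0$, the probability that $|\langle R\xi,\theta\rangle|\leq2/Q$ is at most $2/(Q|\xi|)$. There are $8j$ points of $\Z^2$ with maximum norm $j$. So the probability in question is at most
\[
\sum_{1\leq j<2/(Q\rho)}8j\cdot\frac2{Qj}\leq\frac{32}{Q^2\rho}.\qedhere
\]
\end{proof}

To a sequence $\theta_1,\dots,\theta_T\in\mathbb S$ we attach the numbers
\begin{equation}\label{rho}
\rho_1=2,\qquad\rho_k=\max\{\,\alpha,\ \rho_{k-1}/2,\ |\theta_k-\theta_{k-1}|\,\}\quad(2\leq k\leq T).
\end{equation}
Note that $\alpha\leq\rho_k\leq2$, and that $\rho_k$ depends only on $\theta_1,\dots,\theta_k$.

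\begin{Lem}\label{paths}
There are rotated copies $\Gamma_1,\dots,\Gamma_T$ of $\Z^2$ such that, for every sequence $\theta_1,\dots,\theta_T\in\mathbb S$, the vector $\theta_k$ is $K\rho_k$-resonant for $\Gamma_k$ for at least $T/2$ indices $k$.
\end{Lem}

\begin{proof}
We first approximate all sequences by members of a small finite family. Given $(\theta_k)$, define integers $j_k\geq0$ by $2^{-j_k}<\rho_k\leq2^{1-j_k}$. Then $j_1=0$ and $j_k\leq j_{k-1}+1$. The $T-1$ integers $j_{k-1}+1-j_k$ are nonnegative and have sum at most $T-1$. Hence at most $\binom{2T-2}{T-1}\leq4^T$ sequences $(j_k)$ occur.

Let $Z_j\subset\mathbb S$ be a fixed set of $2^{j+2}$ equally spaced points. Choose $\zeta_k\in Z_{j_k}$ with $|\zeta_k-\theta_k|\leq2^{-j_k}<\rho_k$. By \eqref{rho},
\[
|\zeta_k-\zeta_{k-1}|\leq2\rho_k+\rho_{k-1}\leq4\rho_k\leq2^{3-j_k}.
\]
So the shorter arc from $\zeta_{k-1}$ to $\zeta_k$ is at most $8$ times the spacing of $Z_{j_k}$. Given $j_k$ and $\zeta_{k-1}$, this leaves at most $17$ choices of $\zeta_k$. There are $4$ choices of $\zeta_1$. Thus at most $68^T$ sequences $(\zeta_k)$ occur.

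Now rotate the lattices independently and uniformly. For a fixed sequence $(\zeta_k)$, consider the event that $\zeta_k$ fails to be $(K-1)\alpha$-resonant for $\Gamma_k$ for at least $T/2$ indices. By Lemma \ref{mink} its probability is at most $2^T(32/(K-1))^{T/2}$. Since $136\sqrt{32/(K-1)}<1$, some choice of lattices avoids all these events. Finally, if $\zeta_k$ is $(K-1)\alpha$-resonant, then $\theta_k$ is $K\rho_k$-resonant, because $|\zeta_k-\theta_k|\leq\rho_k$ and $\alpha\leq\rho_k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{plane}]
Fix the lattices of Lemma \ref{paths}. Fix also a smooth $1$-periodic function $w$ with $|w|\leq1$, $|w'|\leq1$ and $w(s)=s$ for $|s|\leq1/8$. The number $\eps>0$ will be small in terms of $Q$. The constants in $O(\cdot)$ depend only on $Q$ and $w$. Put $\delta_k=\eps^{3k}$.

\medskip\noindent\emph{Step 1. Construction.}
Let $\Theta$ be a finite $\eps$-net of $\mathbb S$, and let $\omega=(\theta_1,\dots,\theta_T)\in\Theta^T$. If $\theta_k$ is $K\rho_k$-resonant for $\Gamma_k$, choose a corresponding $\xi_k\in\Gamma_k$ as in \eqref{res} and put $\nu_k=\xi_k/|\xi_k|$. Otherwise let $\xi_k$ be a unit vector of $\Gamma_k$ and put $\nu_k=0$. We make these choices depend only on $\theta_1,\dots,\theta_k$. With $M_k=\nu_k\otimes\nu_k$ we have
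\begin{equation}\label{nu}
|\langle\nu_k,\theta_k\rangle|\leq K\rho_k,\qquad\tr M_k\in\{0,1\},\qquad\sum\nolimits_k\tr M_k\geq T/2.
\end{equation}
Define $a_k:\R^2\to\R^2$ by
\[
a_k(y)=\frac{w(\langle\xi_k,y\rangle)}{|\xi_k|}\,\nu_k,\qquad\text{so that}\qquad Da_k(y)=w'(\langle\xi_k,y\rangle)\,M_k.
\]
Write $p\in\R^{6T}$ as $(p_k,P_k)_{k\leq T}$, with $p_k\in\R^2$ and $P_k\in\R^{2\times2}$. Put $S_0=0$ and $S_k=\sum_{j\leq k}Da_j(x/\delta_j)\,p_j$, and let
\begin{equation}\label{Phi}
\Phi_\omega(x,p)=\sum_{k=1}^T\Big(\eps^{3k-2}\langle\theta_k,S_{k-1}\rangle+\eps^{3k-1}\langle M_k,P_k\rangle+\eps^{3k}\langle a_k(x/\delta_k),p_k\rangle\Big).
\end{equation}
The first term will align $\theta_k$ with $S_{k-1}$ when $\omega$ is a maximizer. The second stores $M_k$ with an amplitude much larger than $\delta_k$, so that a selection cannot change it at the scale $\delta_k$. The third is the oscillation.

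The function \eqref{Phi} is linear in $p$, say $\Phi_\omega(x,p)=\langle v_\omega(x),p\rangle$. We set
\[
G_0(x)=\con\{\,v_\omega(x)\mid\omega\in\Theta^T\,\}.
\]
Since $|v_\omega(x)|=O(\eps)$, these sets lie in $\B$.

\medskip\noindent\emph{Step 2. The map $G_0$ is $5K$-Lipschitz.}
Fix $x$ and a unit vector $p$, and let $\omega$ maximize \eqref{Phi}. The derivative of $S_{k-1}$ in $x$ is $O(\eps^{3-3k})$, and the matrices $Da_k$ are symmetric. Therefore
\begin{equation}\label{grad}
\nabla_x\Phi_\omega(x,p)=S_T+O(\eps).
\end{equation}
Put $s_k=|S_k|$ and $s=\max_ks_k$. We have $|S_k-S_{k-1}|\leq|p_k|$, so $s\leq\sqrt T$. The vector $S_{k-1}$ depends on $\omega$ only through $\theta_1,\dots,\theta_{k-1}$. Hence Lemma \ref{lex} gives $\langle\theta_k,S_{k-1}\rangle\geq s_{k-1}-O(\eps)$. Since $|S_{k-1}-s_{k-1}\theta_k|^2=2s_{k-1}(s_{k-1}-\langle\theta_k,S_{k-1}\rangle)$, for small $\eps$ we obtain
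\begin{equation}\label{align}
|S_{k-1}-s_{k-1}\theta_k|\leq\alpha\qquad(1\leq k\leq T).
\end{equation}

Let $u_k=\rho_ks_{k-1}$ and $u=(u_1,\dots,u_T)$. By \eqref{nu} and \eqref{align}, $|\langle\nu_k,S_{k-1}\rangle|\leq Ku_k+\alpha$. The increment $S_k-S_{k-1}$ is a multiple of $\nu_k$, so
\[
s_k^2\leq s_{k-1}^2+2|p_k|(Ku_k+\alpha)+|p_k|^2.
\]
We sum over $k$ and use $\sum_k|p_k|^2\leq1$ and $\alpha\sqrt T=1$. This gives
\begin{equation}\label{s-u}
s^2\leq2K|u|+3.
\end{equation}

Next we estimate $|u|$. We have $u_1=0$. For $k\geq2$, we apply \eqref{align} to the indices $k$ and $k-1$ and get
\[
s_{k-1}|\theta_k-\theta_{k-1}|\leq2\alpha+|S_{k-1}-S_{k-2}|+|s_{k-1}-s_{k-2}|\leq2\alpha+2|p_{k-1}|.
\]
Moreover, $s_{k-1}\rho_{k-1}/2\leq u_{k-1}/2+|p_{k-1}|$, because $\rho_{k-1}\leq2$. So \eqref{rho} yields
\[
u_k\leq u_{k-1}/2+\alpha s+2\alpha+2|p_{k-1}|.
\]
Taking Euclidean norms in $k$, we find $|u|\leq|u|/2+s+4$, that is, $|u|\leq2s+8$. Now \eqref{s-u} gives $s^2\leq4Ks+16K+3$, whence $s\leq4K+5$. By \eqref{grad} and Lemma \ref{env}, the map $G_0$ is $5K$-Lipschitz for small $\eps$.

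\medskip\noindent\emph{Step 3. A selection on one cell.}
Let $g\in W^{1,1}(I^2;\R^{6T})$ be a selection of $G_0$. We shall prove that
\begin{equation}\label{goal}
\int_{I^2}|Dg|\geq Q/250.
\end{equation}
We may assume that $\int_{I^2}|Dg|\leq Q$. Write $g=(g_k,\eps^{3k-1}m_k)_{k\leq T}$, where $g_k$ takes values in $\R^2$ and $m_k$ in $\R^{2\times2}$. Then
\begin{equation}\label{slow}
\delta_k\int_{I^2}|Dm_k|\leq Q\eps.
\end{equation}

Put $r=1/(8Q)$. The plane is tiled by squares of side $\delta_k$ centered at the points $z\in\delta_k\Gamma_k$. We call them the \emph{cells of level $k$}. The \emph{disc} of the cell with center $z$ is $z+r\delta_k\B$, and its \emph{double} is $z+2r\delta_k\B$. For $x$ in this disc and any $\omega$, the number $\langle\xi_k,z\rangle/\delta_k$ is an integer and $|\langle\xi_k,x-z\rangle|/\delta_k\leq1/8$. Hence
\[
\delta_ka_k(x/\delta_k)=M_k(x-z).
\]
The $P_k$-component of $v_\omega(x)$ equals $\eps^{3k-1}M_k$. Its $p_k$-component differs from $\delta_ka_k(x/\delta_k)$ by at most $\sum_{i>k}\eps^{3i-2}\leq2\eps\delta_k$. Taking convex combinations and using \eqref{nu}, we obtain almost everywhere in $I^2$
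\begin{gather}
0\leq\tr m_k\leq1,\qquad\sum\nolimits_k\tr m_k\geq T/2,\label{trace}\\
|g_k(x)-m_k(x)(x-z)|\leq2\eps\delta_k\quad\text{on the disc of level $k$ with center }z.\label{linear}
\end{gather}

Let $C\subset I^2$ be a cell of level $k$, with center $z$ and disc $\Delta$. Let $\bar m$ be the mean of $m_k$ over $C$. The function $\psi(x)=1-|x-z|^2/(r\delta_k)^2$ vanishes on the boundary of $\Delta$. On $\Delta$ it satisfies $0\leq\psi\leq1$ and $|\nabla\psi|\leq2/(r\delta_k)$, and $\int_\Delta\psi=\pi r^2\delta_k^2/2$. Integration by parts gives
\[
\int_\Delta\psi\,\dv g_k=\tr\bar m\int_\Delta\psi-\int_\Delta\langle\nabla\psi,\,g_k-\bar m(x-z)\rangle.
\]
Since $|\dv g_k|\leq\sqrt2\,|Dg_k|$, it follows from \eqref{linear} that
\begin{equation}\label{cell}
\sqrt2\int_\Delta|Dg_k|\geq\frac{\pi r^2}2\int_C\tr m_k-2\int_C|m_k-\bar m|-\frac{4\eps}r\,\delta_k^2.
\end{equation}
By the Poincar\'e inequality, $\int_C|m_k-\bar m|$ is at most an absolute constant times $\delta_k\int_C|Dm_k|$. In view of \eqref{slow}, the last two terms of \eqref{cell} add up to $O(\eps)$ over all cells in $I^2$ of all levels.

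\medskip\noindent\emph{Step 4. Summation over the cells.}
Let $X$ be the set of points of $I^2$ that lie in more than $Q^2$ doubles, counting all levels. The doubles of one level are disjoint and cover an area $4\pi r^2+O(\eps)$ of $I^2$. By Chebyshev's inequality, the area of $X$ is at most $\pi/16+O(\eps)\leq1/4$.

Call a cell \emph{admissible} if it is contained in $I^2$ but not in $X$. We claim that each point $x$ lies in the discs of at most $Q^2+1$ admissible cells. Indeed, among these cells take the one of highest level $k$, and a point $x'\notin X$ in it. For small $\eps$ we have $|x-x'|\leq\sqrt2\,\delta_k\leq r\delta_j$ for all $j<k$. So $x'$ lies in the doubles of all the other discs, and the claim follows.

By the claim and the Cauchy-Schwarz inequality in $k$, the left-hand sides of \eqref{cell}, summed over all admissible cells, give at most $2Q\int_{I^2}|Dg|$. The admissible cells of each level cover $I^2\setminus X$, except for a set of area $O(\eps)$ near the boundary. Thus \eqref{trace} gives
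\[
2Q\int_{I^2}|Dg|\geq\frac{\pi r^2}2\cdot\frac34\cdot\frac T2-O(\eps)=\frac{3\pi}{1024}\,Q^2-O(\eps).
\]
For small $\eps$ this proves \eqref{goal}. The map $G=G_0/(5K)$ has the required properties.
\end{proof}

\section{Three state variables}\label{s5}

\noindent The product of $B$ rescaled copies of a planar map multiplies the Dirichlet energy of selections by $B$. It may also multiply the Lipschitz constant of the map by $\sqrt B$. In this section we use a third variable to keep the first effect and avoid the second.

\begin{Prop}\label{stack}
Let $G:I^2\to\K^n$ be $1$-Lipschitz, and let $E>0$ be such that $\int_{I^2}|Dg|^2\geq E$ for every Lipschitz selection $g$ of $G$. Then, for all integers $B,T\geq1$, there is a $1$-Lipschitz map $F:\R^3\to\K^{B(T+1+n)}$, with values contained in $\B$, such that every selection $f$ of $F$ satisfies
\[
\Lip f\geq\tfrac1{36}\sqrt{\min\{T,BE\}}.
\]
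\end{Prop}

The copies of $G$ will enter with adjustable weights $\mu_b\in[0,1]$. A positive weight can be optimal for $p$ only if the coordinates of $p$ grow from one block to the next, and this bounds the Lipschitz constant of $F$. On the other hand, a selection can keep the weights small only by varying fast in the third variable. We shall need a version of the assumption on $G$ for approximate selections.

\begin{Lem}\label{approx}
In the setting of Proposition \ref{stack} there is $\gamma>0$ with the following property. If $\mu\in[0,1]$, if $g:I^2\to\R^n$ is $\sqrt T$-Lipschitz, and if $\dist(g(x),\mu G(x))\leq\gamma$ for all $x$, then $\int_{I^2}|Dg|^2\geq(\mu^2-10^{-3})E$.
\end{Lem}

\begin{proof}
Otherwise there are counterexamples $(g_i,\mu_i)$ with $\gamma_i\to0$. Along a subsequence, $\mu_i\to\mu$ and $g_i$ converges uniformly to a Lipschitz selection $g$ of $\mu G$. By lower semicontinuity of the energy, $\int_{I^2}|Dg|^2\leq(\mu^2-10^{-3})E$. Then $\mu>0$, and $g/\mu$ is a Lipschitz selection of $G$ with energy less than $E$. This is a contradiction.
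\end{proof}

\begin{proof}[Proof of Proposition \ref{stack}]
Extend $G$ to $\R^2$ by reflections, that is, by composing it with $x\mapsto(\dist(x_1,2\Z),\dist(x_2,2\Z))$. The extension is bounded and $1$-Lipschitz. Let $1/\eps$ be a large integer. The constants in $O(\cdot)$ now depend only on $G$, $B$ and $T$. For $1\leq b\leq B$ and $0\leq k\leq T+2$ put
\[
\eps_{b,k}=\eps^{(b-1)(T+3)+k+1},\qquad\delta_b=\eps_{b,T+2}.
\]
In the lexicographic order of the pairs $(b,k)$, the numbers $\eps_{b,k}$ are the successive powers of $\eps$.

\medskip\noindent\emph{Step 1. Construction.}
Split $p\in\R^{B(T+1+n)}$ into $B$ blocks $(q_b,\tau_b,p_b)\in\R^T\times\R\times\R^n$. Let $Y_b$ be the subspace formed by the first $b-1$ blocks, so that $Y_1=\{0\}$. Let $Z_b$ be a finite $\eps$-net of the unit ball of $Y_b$. A parameter $\omega$ consists of vectors $z_b\in Z_b$ and signs $\sigma_{b,k}\in\{-1,1\}$, where $1\leq b\leq B$ and $1\leq k\leq T$.

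Let $\eta=(\eta_{b,k})$ be a second array of signs of the same size. Put
\[
\mu_b=\frac1T\,\#\{k\mid\sigma_{b,k}=\eta_{b,k}\}=\frac12+\frac1{2T}\sum_{k=1}^T\eta_{b,k}\,\sigma_{b,k},
\]
and for $x\in\R^2$ define
\begin{equation}\label{Psi}
\begin{split}
\Psi_{\omega,\eta}(x,p)=\sum_{b=1}^B\Big(&\eps_{b,0}\langle z_b,p\rangle+\sum_{k=1}^T\eps_{b,k}\,\sigma_{b,k}\big(\sqrt T\,q_{b,k}-\eta_{b,k}\langle z_b,p\rangle\big)\\
&+\eps_{b,T+1}\,\mu_b\,\tau_b+\delta_b\,\mu_b\,h_G(x/\delta_b,p_b)\Big).
\end{split}
\end{equation}
These functions are sublinear in $p$, and so is $h_\eta=\max_\omega\Psi_{\omega,\eta}$.

We attach to $\eta$ the height $y_\eta=\sum_{b=1}^B\sum_{k=1}^T\eps_{b,k}\eta_{b,k}$. If $\eta$ and $\eta'$ first differ at $(b,k)$, then for $\eps\leq1/3$
\begin{equation}\label{height}
|y_\eta-y_{\eta'}|\geq\eps_{b,k}.
\end{equation}
Put $h(x,y_\eta,p)=h_\eta(x,p)$. Extend $h$ to all $y\in\R$ so that it is affine in $y$ between consecutive heights and constant beyond the extreme ones. Then $h(x,y,\cdot)$ is sublinear, so it is the support function of a set $F_0(x,y)$. For small $\eps$ these sets lie in $\B$.

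\medskip\noindent\emph{Step 2. The map $F_0$ is $6$-Lipschitz.}
Fix a unit vector $p$. Suppose that $\eta$ and $\eta'$ first differ at $(b,k)$, and compare $\Psi_{\omega,\eta}$ with $\Psi_{\omega,\eta'}$. The terms before $(b,k)$ coincide. The term $(b,k)$ changes by at most $2\eps_{b,k}$, and the later terms by $O(\eps)\eps_{b,k}$. By \eqref{height}, $h$ is $3$-Lipschitz in $y$ for small $\eps$.

Now fix $x$ and $\eta$, and let $\omega$ maximize \eqref{Psi}. Let $R_b$ be the norm of the projection of $p$ onto $Y_b$, so that $R_1=0$ and $R_{B+1}=1$. Lemma \ref{lex} gives
\[
\langle z_b,p\rangle\geq R_b-O(\eps),\qquad\sigma_{b,k}\big(\sqrt T\,q_{b,k}-\eta_{b,k}\langle z_b,p\rangle\big)\geq-O(\eps).
\]
Hence $\sqrt T\,|q_{b,k}|\geq R_b-O(\eps)$ for each of the $\mu_bT$ indices with $\sigma_{b,k}=\eta_{b,k}$. It follows that
\[
R_{b+1}^2\geq R_b^2+|q_b|^2\geq(1+\mu_b)R_b^2-O(\eps).
\]
Since $(1+\mu)^{-1/2}\leq1-\mu/4$ on $[0,1]$, we get $R_b\leq(1-\mu_b/4)R_{b+1}+O(\sqrt\eps)$. Also $|p_b|\leq R_{b+1}$. So, for small $\eps$,
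\[
\Lip\Psi_{\omega,\eta}(\cdot,p)\leq\sum_b\mu_b|p_b|\leq4\sum_b(R_{b+1}-R_b)+O(\sqrt\eps)\leq5.
\]
By Lemma \ref{env}, each $h_\eta$ is $5$-Lipschitz in $x$, and hence so is $h$. As $3^2+5^2\leq6^2$, the map $F_0$ is $6$-Lipschitz.

\medskip\noindent\emph{Step 3. The weights cannot be small on average.}
Let $f$ be an $L$-Lipschitz selection of $F_0$ with $L\leq\sqrt T/2$. Write its $b$-th block as
\[
\Big(\big(\sqrt T\,\eps_{b,k}\,s_{b,k}\big)_{k\leq T},\ \ \eps_{b,T+1}\,m_b,\ \ \delta_b\,g_b\Big),
\]
where $s_{b,k}$, $m_b$ and $g_b$ are functions of $(x,y)$.

The set $F_0(x,y_\eta)$ is the convex hull of the sets with support functions $\Psi_{\omega,\eta}(x,\cdot)$. A vector $z_{b'}$ contributes to the $b$-th block only if $b'>b$, and then its coefficient is $O(\eps\delta_b)$. Thus, in the above normalization, a point of the set indexed by $\omega$ satisfies
\[
s_{b,k}=\sigma_{b,k}+O(\eps),\qquad m_b=\mu_b+O(\eps),\qquad\dist(g_b,\mu_bG(x/\delta_b))=O(\eps).
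\]
We take convex combinations and use the convexity of $G(x/\delta_b)$. At every point $(x,y_\eta)$ we obtain
\begin{equation}\label{m-s}
m_b=\frac12+\frac1{2T}\sum_{k=1}^T\eta_{b,k}\,s_{b,k}+O(\eps),
\end{equation}
and, for some $\bar\mu\in[0,1]$ depending on the point and on $b$,
\begin{equation}\label{m-g}
m_b=\bar\mu+O(\eps),\qquad\dist(g_b,\bar\mu\,G(x/\delta_b))=O(\eps).
\end{equation}

Let $\mathbb E$ denote the average over all arrays $\eta$. Changing the single sign $\eta_{b,k}$ moves $y_\eta$ by $2\eps_{b,k}$, so it changes $s_{b,k}(x,y_\eta)$ by at most $2L/\sqrt T\leq1$. Pairing the arrays that differ only in this sign, we find $|\mathbb E\,\eta_{b,k}s_{b,k}(x,y_\eta)|\leq1/2$. By \eqref{m-s}, $\mathbb E\,m_b(x,y_\eta)\geq1/4-O(\eps)$. Consequently,
\begin{equation}\label{mean}
\mathbb E\,m_b(x,y_\eta)^2\geq1/16-O(\eps)\qquad\text{for all }x\text{ and }b.
\end{equation}

\medskip\noindent\emph{Step 4. The energy of the selection.}
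Fix $b$ and $\eta$, and divide $I^2$ into squares of side $\delta_b$. Let $C$ be one of them. The function $m_b$ is Lipschitz with constant $L/\eps_{b,T+1}=L\eps/\delta_b$, so $m_b(\cdot,y_\eta)$ oscillates by $O(\eps)$ on $C$. Since $G$ is bounded, \eqref{m-g} holds on all of $C$ with one constant $\bar\mu$.

Dilate $C$ by the factor $1/\delta_b$, and map the result onto $I^2$ by the isometry used to extend $G$. Then $g_b(\cdot,y_\eta)$ becomes an $L$-Lipschitz map within distance $O(\eps)$ of $\bar\mu G$. For small $\eps$, Lemma \ref{approx} applies and gives
\[
\int_C|D_x(\delta_bg_b)(x,y_\eta)|^2\,dx\geq E\int_C\big(m_b(x,y_\eta)^2-10^{-3}-O(\eps)\big)\,dx.
\]
We sum over $C$ and $b$, average over $\eta$, and use \eqref{mean}. Since $|D_xf|^2\leq2L^2$, we obtain for small $\eps$
\[
2L^2\geq BE\big(1/16-10^{-3}-O(\eps)\big)\geq BE/18.
\]
None of the smallness conditions on $\eps$ depends on $f$. So every selection of $F_0$ has Lipschitz constant at least $\min\{\sqrt T/2,\sqrt{BE}/6\}$. The map $F=F_0/6$ has the required properties.
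\end{proof}

\begin{proof}[Proof of Theorem \ref{sel}]
We take $c_1=c_0/288$. For $n<512$, the single-valued map $x\mapsto\{(\sin x_1,0,\dots,0)\}$ serves as both $F$ and $G$. Let $n\geq512$. We regard Euclidean spaces of smaller dimension as subspaces of $\R^n$.

For (ii), apply Proposition \ref{plane} with $Q=\lfloor(n/6)^{1/4}\rfloor$. Then $Q\geq2$, $6Q^4\leq n$ and $Q\geq n^{1/4}/4$.

For (i), let $Q=\lfloor(n/8)^{1/6}\rfloor$, so that $Q\geq2$ and $Q^2\geq n^{1/3}/8$. Take $G$ from Proposition \ref{plane}. By the Cauchy-Schwarz inequality, its restriction to $I^2$ satisfies the assumption of Proposition \ref{stack} with $E=c_0^2Q^2$. Apply that proposition with $T=Q^4$ and $B=Q^2$. The values of the resulting map $F$ lie in a space of dimension
\[
Q^2(Q^4+1+6Q^4)\leq8Q^6\leq n.
\]
Every selection of $F$ has Lipschitz constant at least $c_0Q^2/36\geq c_1n^{1/3}$.
\end{proof}

\end{document}
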